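# Diffusion Limits for Chained Optimal Matchings of Time-Varying Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a time-varying distribution is observed through independent samples, a natural estimate of the flow of its Wasserstein temporal gradient is obtained by matching each sample optimally to the next and following the matches. We determine the limit of this estimate for smooth positive densities on the torus, in every dimension $d\ge2$. With $n$ time steps, samples of size $m$ and $nm^{-2/d}\to\lambda$, the empirical distribution of the chains converges to the law of a diffusion. Its generator is the sum of the Wasserstein temporal gradient and a reversible term with diffusivity $\lambda\kappa_df_t^{-2/d}$, where $f_t$ is the density and $\kappa_d\in(0,\infty)$ is universal. In the plane the critical number of samples is therefore exactly of order $m$: the logarithm in the cost of a single matching cancels along the chain. The proof rests on a quantitative locality property of optimal matchings, which we derive from a random spanning tree.

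*Key words and phrases*: Wasserstein temporal gradient, Trajectory inference, Random matching, Invariance principle, Uniform spanning tree.

## 1. Introduction

Repeated surveys and single-cell experiments record a population at many times, but never record the same individual twice. Chen and Müller (2021) described such data on the real line by the Wasserstein temporal gradient, the velocity at which an individual has to move in order to keep its rank. The flow of this velocity is easy to estimate. One joins the $i$th order statistics of consecutive samples, and the error does not grow with the number of samples.

In higher dimensions, sorting is replaced by optimal matching. Composing optimal couplings of consecutive samples underlies the transport splines of Chewi et al. (2021) and, in regularized form, the method of Schiebinger et al. (2019). Compositions of optimal maps are no longer optimal (see Abdelgalil and Georgiou, 2026), so sampling errors can accumulate. Lavenant et al. (2024) and Yi, Balakrishnan and Mena (2026) avoid this difficulty by sharing information across times, and the latter obtain minimax rates for the gradient. Kunisky and Niles-Weed (2022) discuss iterated matchings in the different setting where the same particles are observed repeatedly. These works leave open what chained matchings of independent samples converge to.

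We show that they converge to a diffusion, and we identify it. The limit has the correct marginal distributions. It also contains a random motion of individuals that is created entirely by the matching, and this motion grows as the observation times become denser.

The plane is the most delicate case. A single matching of two samples of size $m$ has mean squared displacement of order $(\log m)/m$ (Ajtai, Komlós and Tusnády, 1984; Ambrosio, Stra and Trevisan, 2019), and there is no stationary matching that could serve as its limit (Huesmann, Mattesini and Otto, 2023). One might expect the chains to break down after $m/\log m$ steps. We find that they last for order $m$ steps, because the distant points of a sample act locally as a translation of that sample, and these translations telescope.

The main step is to show that an optimal matching is determined locally by the nearby points and these translations, up to a polynomially small error. It uses the linearization proposed by Caracciolo et al. (2014) and the harmonic approximation method of Goldman, Huesmann and Otto (2021). For uniform samples in $d\ge3$, displacement bounds up to logarithms are due to Goldman, Koch and Trevisan (2026). We also use a representation of the matching by cells and a tree. The tree goes back to Sturmfels and Zelevinsky (1993), and Xu (2026) reduced expected matching costs to transport problems with Dirichlet masses. Further sources are named where they are used.

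Section 2 introduces the flows. The estimator and the limit theorems are in Section 3, and their statistical consequences are in Section 4.

## 2. Preliminaries

### 2.1 Optimal Matchings

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and write $x-y$ for a shortest vector from $y$ to $x$. The optimal matching of two sets of $m$ points is the bijection that minimizes the sum of squared distances. It attains the Wasserstein distance $d_W$ between the two empirical measures. For independent samples from densities it is almost surely unique.

### 2.2 Wasserstein Temporal Gradients and Their Flows

Let $\mu_t$, $t\in[0,1]$, be distributions on $\mathbb T^d$ with densities $f_t$. We assume

**(A1)** The function $(t,x)\mapsto f_t(x)$ is positive and infinitely differentiable.

The Wasserstein temporal gradient is the unique gradient field $V_t$ that satisfies $\partial_tf_t+\operatorname{div}(f_tV_t)=0$ (Ambrosio, Gigli and Savaré, 2008, Chapter 8). Its flow, defined by $\partial_t\Psi_t=V_t\circ\Psi_t$ and $\Psi_0=\mathrm{id}$, carries $\mu_0$ to $\mu_t$. We also need the operator
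$$\mathcal A_th=f_t^{-1}\operatorname{div}\big(f_t^{1-2/d}\nabla h\big).$$
For every $a\ge0$, the diffusion with generator $V_t\cdot\nabla+a\mathcal A_t$ and initial law $\mu_0$ has marginals $\mu_t$.

*Example 1.* If $f_t\equiv1$, then $V_t=0$ and $\mathcal A_t$ is the Laplacian.

*Example 2.* If $d=2$, then $\mathcal A_t$ is the Laplace–Beltrami operator of the conformal metric $f_t(x)|dx|^2$.

## 3. Estimation and Theory

### 3.1 Estimation of the Flow

**(D1)** At the times $t_k=k/n$, $k=0,\dots,n$, we observe independent samples $\mathcal X_k$, each consisting of $m$ independent draws from $\mu_{t_k}$.

Let $Z_0^1,\dots,Z_0^m$ be the points of $\mathcal X_0$, and let $Z^i_{k+1}$ be the partner of $Z^i_k$ in the optimal matching of $\mathcal X_k$ and $\mathcal X_{k+1}$. The chain $Z_k^i$ estimates $\Psi_{t_k}(Z_0^i)$. We write $Z_k$ for one of the $m$ chains, chosen uniformly and independently of the data.

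### 3.2 Asymptotic Theory

**Theorem 1.** *For every $d\ge2$ there is a constant $\kappa_d\in(0,\infty)$ with the following property. Assume (A1) and (D1), and let $n,m\to\infty$ with $nm^{-2/d}\to\lambda\in[0,\infty]$. For any $0\le s_1<\dots<s_q\le1$, the empirical measure*
$$\frac1m\sum_{i=1}^m\delta_{\left(Z^i_{\lfloor ns_1\rfloor},\,\dots,\,Z^i_{\lfloor ns_q\rfloor}\right)}$$
*converges weakly in probability. If $\lambda<\infty$, the limit is the law of $(\Xi_{s_1},\dots,\Xi_{s_q})$, where $\Xi$ is the diffusion with initial law $\mu_0$ and generator*
$$V_t\cdot\nabla+\lambda\kappa_d\,\mathcal A_t.\tag{1}$$
*If $\lambda=\infty$, the limit is $\mu_{s_1}\otimes\dots\otimes\mu_{s_q}$.*

The constant is determined by the uniform case. For $f_t\equiv1$, let $\zeta_{j,m}=m^{1/d}\sum_{k<j}(Z_{k+1}-Z_k)$.

**Theorem 2.** *There is $c>0$ such that, for every $\epsilon>0$ and uniformly in $1\le j\le m^2$,*
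$$\mathbb E|\zeta_{j,m}|^2=2d\kappa_d\,j\,\{1+O(m^{-c})\}+O(m^\epsilon).$$

In the plane this should be compared with $\mathbb E|\zeta_{1,m}|^2\sim(\log m)/(2\pi)$. Both theorems are proved in the appendix.

## 4. Applications

### 4.1 Consistency

For $\lambda>0$, the limiting joint law at times $0$ and $1$ has a density. Applying Theorem 1 along subsequences therefore shows that, as $n,m\to\infty$,
$$\frac1m\sum_{i=1}^m|Z^i_n-\Psi_1(Z^i_0)|^2\to0\ \text{ in probability}\quad\text{if and only if}\quad n=o(m^{2/d}).$$
For bivariate data the condition is $n=o(m)$.

### 4.2 Spurious Mobility

Suppose that $V_t$ is estimated by difference quotients along the chains with a fixed time lag $s$. For $\lambda<\infty$, Theorem 1 and Itô's formula give the limiting mean squared error
$$\frac{2d\lambda\kappa_d}{s}\int f_t^{1-2/d}\,dx+O(1),\qquad s\to0.$$
In the plane the leading term is $4\lambda\kappa_2/s$ for every density. For $\lambda=\infty$, a transition table computed from the chains reports complete mobility, even if the population never moves. These errors cannot be detected from the fitted marginals.

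The results concern exact matchings of samples of equal size on a domain without boundary. We do not treat random perturbations of the distributions $\mu_{t_k}$, and we do not have a closed form for $\kappa_d$.

## Appendix: Derivation of Theorems 1 and 2

Put $\Delta=1/n$ and $\sigma=m^{-1/d}$. Let $\eta_r$ be a smooth radial mollifier supported in the ball $B_r$, and let $\|\cdot\|$ denote the $L^2$ norm of a random variable. Constants may depend on $d$, on $f$, and on a $C^4$ bound for the test functions called $h$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-K})$ for every $K$. We write $A\prec B$ if, for all $\epsilon,K>0$, the bound $|A|\le m^\epsilon B+m^{-K}$ holds for large $m$, w.o.p. if the quantities are random. Throughout, $M=m^\epsilon$ with $\epsilon$ arbitrarily small, so that factors $M^C$ can be absorbed in $\prec$. All variables have polynomially bounded moments of the orders used, so exceptional events are harmless in expectations.

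We first state five estimates and deduce the theorems from them. The estimates are proved in Sections A.4–A.6.

### A.1 Five Estimates

The pairs $\mathsf S_k=(\mathcal X_k,Z_k)$ form a Markov chain. Given all samples, $Z_k$ is uniform on $\mathcal X_k$. If $f_t$ does not depend on $t$, the chain is stationary and reversible.

Suppose first that $\Delta\prec\sigma$. Then
$$\max_i|Z^i_{k+1}-Z^i_k|\prec\sigma.\tag{A.1}$$

For $g=g(\mathsf S_k)$ with $|g|\le m^3$, define $D(g)=\|g-\mathbb E[g\mid\mathsf S_{k+1}]\|$ and the deterministic function $\bar g=\eta_\sigma*\mathbb E[g\mid Z_k=\cdot\,]$. Clearly $\|\bar g\|_{L^2}\le C\|g\|$. We will show that
$$\|g-\bar g(Z_k)\|+\sigma\|\nabla\bar g\|_{L^2}\prec D(g).\tag{A.2}$$

Let $\mathrm R_h(y,x)=h(x)-h(y)-\nabla h(y)\cdot(x-y)$. For smooth $\varphi$, let $\psi$ solve $\operatorname{div}(f_{t_k}\nabla\psi)=\operatorname{div}(f_{t_k}\varphi\nabla h)$, with mean zero. Then
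$$\begin{aligned}\mathbb E[\varphi(Z_k)\{h(Z_{k+1})-h(Z_k)\}]={}&\Delta\int\varphi\,V_{t_k}\cdot\nabla h\,d\mu_{t_k}+O(\Delta^2\|\varphi\|_{L^2})\\&+\mathbb E[\varphi(Z_k)\mathrm R_h(Z_k,Z_{k+1})-\mathrm R_\psi(Z_k,Z_{k+1})].\end{aligned}\tag{A.3}$$

Now suppose that $\Delta\le\sigma^{3/2}$, and let $l=\lceil m^{c_1}\rceil$ for a small $c_1=c_1(d)>0$. Let $Z^\circ$ be the *frozen* chain, for which every sample is drawn from $\mu_{t_k}$, and put $\sigma_x=\sigma f_{t_k}(x)^{-1/d}$. For $m^{1/2}\le m'\le m$, let $W\sim\mu_{t_k}$ and $\zeta\sim\zeta_{l,m'}$ be independent. We will couple $Z$, $Z^\circ$ and $(W,\zeta)$ so that, on an event of probability at least $1-l^{-10}$,
$$Z_{k+j}=Z^\circ_j\quad(0\le j\le l),\qquad|Z_k-W|+|Z_{k+l}-W-\sigma_W\zeta|\prec\sigma.\tag{A.4}$$

Finally, with $\mathcal F_k$ generated by $\mathcal X_0,\dots,\mathcal X_k$,
$$\frac1{m^2}\sum_{i,i'}\mathbb E\left|\operatorname{Cov}\big(h(Z^i_{k+l}),h(Z^{i'}_{k+l})\mid\mathcal F_k\big)\right|\prec l^{1/2}\sigma^2.\tag{A.5}$$

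We use (A.3) together with the following bounds. Since $\|\psi\|_{H^2}\le C\|\varphi\|_{H^1}$, the maximal function inequalities of Bojarski and Hajłasz (1993) provide a function $\mathfrak m\ge|\varphi|$ with $\|\mathfrak m\|_{L^2}\le C\|\varphi\|_{H^1}$ and
$$\frac{|\varphi(x)-\varphi(y)|}{|x-y|}+\frac{|\mathrm R_\psi(y,x)|}{|x-y|^2}\le\mathfrak m(x)+\mathfrak m(y).\tag{A.6}$$
In particular, the last expectation in (A.3) is $\prec\sigma^2\|\varphi\|_{H^1}$.

### A.2 Proof of Theorem 2

Let $\xi_j=(Z_{j+1}-Z_j)/\sigma$ and $g_j=\mathbb E[\xi_0\mid\mathsf S_j]$ for $j\ge1$. Each $g_j$ is translation invariant with mean zero, so $\bar g_j=0$. By (A.2),
$$\|g_j\|^2\prec D(g_j)^2=\|g_j\|^2-\|g_{j+1}\|^2.$$
Hence $\mathbb E[\xi_0\cdot\xi_j]=\mathbb E[g_j\cdot\xi_j]=O(m^{-K})$ for $j\ge M$, while all these covariances are $\prec1$ by (A.1). Setting $\kappa(m)=\mathbb E|\zeta_{m^2,m}|^2/(2dm^2)$, we obtain
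$$\kappa(m)\prec1,\qquad\mathbb E|\zeta_{j,m}|^2-2dj\kappa(m)\prec1\quad(j\le m^2).\tag{A.7}$$

Next take $g_j=\mathbb E[h(Z_0)\mid\mathsf S_j]$ with $h(x)=\cos(2\pi x_1)$. Now $\bar g_j$ has mean zero, so (A.2) and the Poincaré inequality give $\sigma^2\|g_j\|^2\prec\|g_j\|^2-\|g_{j+1}\|^2$. For $j=\lceil M\sigma^{-2}\rceil$ this implies $\mathbb E|h(Z_j)-h(Z_0)|^2\to1$, whence $\sigma^2\mathbb E|\zeta_{j,m}|^2\ge c$. By (A.7), $1\prec\kappa(m)$.

By (A.4), $\|\zeta_{l,m}\|-\|\zeta_{l,m'}\|\prec1$. Therefore
$$\kappa(m)-\kappa(m')\prec l^{-1/2},\qquad m^{1/2}\le m'\le m.$$
Summing this bound along repeated square roots shows that $\kappa(m)$ has a finite limit $\kappa_d$ and that $|\kappa(m)-\kappa_d|\le m^{-c}$ for large $m$. Since $1\prec\kappa(m)$, the limit is positive. The theorem follows from (A.7). ∎

### A.3 Proof of Theorem 1

Write $\mathcal G_k=\Delta V_{t_k}\cdot\nabla+\kappa_d\sigma^2\mathcal A_{t_k}$. In Steps 1, 3 and 4 we assume $\Delta\le\sigma^{3/2}$.

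*Step 1: One block.* We claim that
$$\left|\mathbb E[\varphi(Z_k)\{h(Z_{k+l})-h(Z_k)\}]-l\int\varphi\,\mathcal G_kh\,d\mu_{t_k}\right|\le m^{-c}l\left(\sigma^2\|\varphi\|_{H^1}+\Delta\|\varphi\|_{L^2}\right).\tag{A.8}$$
Take $k=0$ to simplify the notation. In front of the $j$th increment of $h$, write $\varphi(Z_0)=\varphi(Z_j)-\{\varphi(Z_j)-\varphi(Z_0)\}$, and apply (A.3) to the first part. Replacing $f_{t_j}$ by $f_0$ changes $\psi$ by $O(l\Delta\|\varphi\|_{H^1})$ in $H^2$. Up to the error allowed in (A.8), the expectation is thus $l\Delta\int\varphi V_0\cdot\nabla h\,d\mu_0+\mathbb EF(Z)$, where
$$F(Z)=\sum_{j<l}\Big[\varphi(Z_j)\mathrm R_h(Z_j,Z_{j+1})-\mathrm R_\psi(Z_j,Z_{j+1})-\{\varphi(Z_j)-\varphi(Z_0)\}\{h(Z_{j+1})-h(Z_j)\}\Big].$$
By (A.6), $|F(Z)|\le Cl\max_j|Z_{j+1}-Z_j|^2\sum_{j\le l}\mathfrak m(Z_j)$. So (A.1), (A.4) and the Cauchy–Schwarz inequality give $\mathbb EF(Z)-\mathbb EF(Z^\circ)\prec l^{-3}\sigma^2\|\varphi\|_{H^1}$. The same decomposition for the frozen chain, together with reversibility, yields
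$$\mathbb EF(Z^\circ)=-\tfrac12\,\mathbb E[\{\varphi(Z^\circ_l)-\varphi(Z^\circ_0)\}\{h(Z^\circ_l)-h(Z^\circ_0)\}].$$

Use (A.4) with $m'=m$ to replace the two endpoints by $W$ and $W+\sigma_W\zeta$. We may assume $|\zeta|\le Ml$, so that both new points have bounded densities given $\zeta$. Since $\|\zeta\|\prec l^{1/2}$, (A.6) shows that the error is $\prec l^{1/2}\sigma^2\|\varphi\|_{H^1}$. Write the increment of $\varphi$ as an integral along the segment, and change variables by the near-identity maps $x\mapsto x+s\sigma_x\zeta$. Up to an error $\prec l^3\sigma^3\|\varphi\|_{H^1}$, the result is
$$-\tfrac12\int\sigma_x^2\,\nabla\varphi^\top\,\mathbb E[\zeta\zeta^\top]\,\nabla h\,d\mu_0.$$
The symmetries of the torus make $\mathbb E[\zeta\zeta^\top]$ a multiple of the identity. Theorem 2 and integration by parts now give (A.8).

*Step 2: A variance bound.* The following is a bound of the type of Kipnis and Varadhan (1986). For $N\le m^2$ consecutive indices, let $r_k=r_k(\mathsf S_k,\mathsf S_{k+1})$ be bounded by a constant, with $\|r_k\|\le A$. Suppose that
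$$|\mathbb E[gr_k]|\le AD(g)+B\|g\|+m^{-4}$$
for all $g$ as in (A.2). Then
$$\Big\|\sum_kr_k\Big\|\le C\big(N^{1/2}A+NB+m^{-1}\big).\tag{A.9}$$
To see this, let $\Sigma_k=\sum_{j<k}r_j$, $g_k=\mathbb E[\Sigma_k\mid\mathsf S_k]$ and $S=\max_k\|\Sigma_k\|$. By the Markov property,
$$\|\Sigma_{k+1}\|^2-\|\Sigma_k\|^2=2\mathbb E[g_kr_k]+\|r_k\|^2=\|g_{k+1}\|^2-\|g_k\|^2+\|g_k+r_k-g_{k+1}\|^2.$$
Thus $\sum_k\|g_k+r_k-g_{k+1}\|^2\le S^2$, and so $\sum_kD(g_k)\le N^{1/2}S+NA$. Summing the first equality gives $S^2\le2(N^{1/2}A+NB)S+3NA^2+2m^{-2}$, which implies (A.9).

*Step 3: Conserved averages.* Let $k_0<k_1$ be such that $(k_1-k_0)(\sigma^2+\Delta)$ is bounded above and away from zero. Let $h_k$ be bounded in $C^4$ and satisfy
$$h_{k+j}-h_k+j\mathcal G_kh_k=o\{l(\sigma^2+\Delta)\}$$
uniformly for $j\le l$. We claim that, for $\mathcal F_{k_0}$-measurable weights with $|a_i|\le1$,
$$\frac1m\sum_ia_i\{h_{k_1}(Z^i_{k_1})-h_{k_0}(Z^i_{k_0})\}\to0\quad\text{in }L^2.\tag{A.10}$$
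By telescoping and (A.1), the $i$th difference equals
$$\frac1l\sum_{k=k_0}^{k_1-l}\{h_{k+l}(Z^i_{k+l})-h_k(Z^i_k)\}+o(1)=\sum_kr^i_k+\frac1l\sum_kJ^i_k+o(1),$$
where
$$r_k^i=l^{-1}\mathbb E[h_k(Z^i_{k+l})-h_k(Z^i_k)\mid\mathcal F_k]-\mathcal G_kh_k(Z^i_k),\qquad J_k^i=h_k(Z^i_{k+l})-\mathbb E[h_k(Z^i_{k+l})\mid\mathcal F_k].$$

For the randomly chosen chain, $r_k$ is a function of $\mathsf S_k$, and $\|r_k\|\prec l^{-1/2}\sigma$ by (A.4) and (A.7). Split $g$ into $\bar g(Z_k)$ and $g-\bar g(Z_k)$. Then (A.2) and (A.8) show that Step 2 applies with $A=m^{-c}\sigma$ and $B=m^{-c}(\sigma^2+\Delta)$. Hence $\|\sum_kr_k\|\to0$.

Along each residue class of $k$ modulo $l$, the variables $m^{-1}\sum_ia_iJ^i_k$ are martingale differences. By (A.5), their sum has second moment $\prec(k_1-k_0)l^{-1/2}\sigma^2\le Cl^{-1/2}$. Averaging over the classes proves (A.10).

*Step 4: Identification of the limit.* We use induction on $q$ and products of smooth test functions. The case $q=1$ is the law of large numbers. Let $h$ be the test function at time $s_q$, and let $a_i$ be the product of the earlier test functions along the $i$th chain. Put $k_1=\lfloor ns_q\rfloor$.

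If $\lambda<\infty$, take $k_0=\lfloor ns_{q-1}\rfloor$. Let $h_k$ be the value at $t_k$ of the smooth solution of the backward equation for (1), with terminal value $h$ at $s_q$. Then (A.10) reduces $q$ to $q-1$.

If $\lambda=\infty$, take $k_0=k_1-\lceil\Lambda\sigma^{-2}\rceil$ and $h_k=\exp\{(k_1-k)\kappa_d\sigma^2\mathcal A_{s_q}\}h$. Apply (A.10) for fixed $\Lambda$, and then let $\Lambda\to\infty$, so that $h_{k_0}\to\int h\,d\mu_{s_q}$ uniformly.

*Step 5: Few samples.* It remains to treat $\Delta>\sigma^{3/2}$, where $\lambda=0$. Take $h_k$ as in Step 4 and put $r_k=h_{k+1}(Z_{k+1})-h_k(Z_k)$. It suffices to show that $\|\sum_kr_k\|\to0$. Along a subsequence, either $\Delta\prec\sigma$ or $n\le\sigma^{-1+c}$ for some $c>0$.

In the first case, (A.1)–(A.3) allow us to apply (A.9) with $A\prec\sigma$ and $B\prec\sigma^2$. The resulting bound is $\prec\sigma^{1/4}$.

In the second case, let $T_0=\mathrm{id}+\Delta V_{t_k}$. This is the gradient of a function $\Phi$ with Hessian between $I/2$ and $2I$. The gap $\Phi(y)+\Phi^*(x)-x\cdot y$ differs from $|x-y|^2/2$ by periodic functions of $x$ and of $y$ separately, and it lies between $|x-T_0y|^2/4$ and $|x-T_0y|^2$. Denoting the empirical measures by $\hat\mu_k$, optimality therefore gives
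$$\|Z_{k+1}-T_0(Z_k)\|\le2\|d_W(T_0\#\hat\mu_k,\hat\mu_{k+1})\|\le M\sigma+C\Delta^2.$$
Here we used the standard bound $d_W(\hat\mu_k,\mu_{t_k})\prec\sigma$, which also follows from the first part of the proof of (A.1). Hence $\sum_k\|r_k\|\to0$. ∎

### A.4 One Matching

Call the points $x_1,\dots,x_m$ of $\mathcal X_{k+1}$ *atoms*. Let $Y_1,\dots,Y_m$ be the points of $\mathcal X_k$ in random order, with law $\nu=\mu_{t_k}$ and density $f$. Write $\mathbf Y^-=(Y_1,\dots,Y_{m-1})$ and $c_i(y)=|x_i-y|^2/2$. Let $v_i$ be the minimal cost of matching $\mathbf Y^-$ to the atoms other than $x_i$. Define the *potential* and the *slack* by
$$u(y)=-\min_i\{c_i(y)+v_i\},\qquad\operatorname{sl}(x_i,y)=c_i(y)+v_i+u(y)\ge0.$$
The *cell* of $x_i$ is $L_i=\{y:\operatorname{sl}(x_i,y)=0\}$, and $p_i=\nu(L_i)$. The map $T=\mathrm{id}+\nabla u$ equals $x_i$ on $L_i$, and its lift to $\mathbb R^d$ is the gradient of a convex function. The partner of $Y_m$ is $T(Y_m)$.

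**Lemma 1.** *Conditionally on the atoms, the following hold.*

*(a) The points of $\mathbf Y^-$ lie on interfaces between cells, and the corresponding pairs of atoms form a spanning tree. If the tree is rooted at $T(Y_m)$, each point is matched to the endpoint of its edge that is farther from the root.*

*(b) The vector $p$ is uniform on the simplex. Given the cells, a tree has probability proportional to the product of its conductances $\gamma_{ab}=\int_{L_a\cap L_b}f\,|\nabla(c_a-c_b)|^{-1}d\mathcal H^{d-1}$.*

*Proof.* Transport mass $1$ from each point of $\mathbf Y^-$ to mass $1-1/m$ at each atom. An extreme optimal plan is supported on a forest. Each component has integer mass, so the forest is connected. It has $2m-2$ edges and each $Y_j$ has degree at least two, hence exactly two.

Let $w$ be dual variables, so that $c_i(Y_j)+w_i$ is minimal at both neighbours of $Y_j$. Orienting the tree away from $x_i$ gives a matching that omits $x_i$ and uses only such minimal pairs. It is therefore optimal, and its cost is $w_i$ plus a constant. This proves (a). The argument also shows that $v=w$, up to a constant, whenever $\mathbf Y^-$ lies on a spanning tree of interfaces defined by some vector $w$.

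Normalize $v_m=0$. For a given tree whose $j$th edge is $\{a,b\}$, the equations $v_a-v_b=c_b(Y_j)-c_a(Y_j)$ determine $v$ through a linear map of determinant $\pm1$. By the coarea formula, the joint law of $v$ and the tree is $(m-1)!\prod_e\gamma_e(v)\,dv$. Since $\partial p_a/\partial v_b=\gamma_{ab}$ for $a\ne b$, the matrix-tree theorem identifies the sum over trees with the absolute Jacobian of $v\mapsto p$. By existence and uniqueness in semidiscrete transport, each interior point of the simplex has exactly one preimage. This proves (b). ∎

*Proof of (A.3).* We may take $Z_k=Y_m$, which is independent of $u$. Then $\mathbb E[Z_{k+1}-Z_k\mid Z_k=y]=\nabla\mathbb Eu(y)$ is a gradient. The fields $\varphi\nabla h$ and $\nabla\psi$ have the same inner product in $L^2(\nu)$ with every gradient. Hence
$$\mathbb E[(\varphi\nabla h)(Z_k)\cdot(Z_{k+1}-Z_k)]=\int\psi\,d(\mu_{t_{k+1}}-\mu_{t_k})-\mathbb E\,\mathrm R_\psi(Z_k,Z_{k+1}).$$
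Now apply the continuity equation, noting that $V_{t_k}$ is also a gradient. ∎

*Proof of (A.1).* All matched pairs have zero slack, so it suffices to show that $\|\nabla u\|_\infty\prec\sigma$.

Let $\hat\mu=T\#\nu=\sum_ip_i\delta_{x_i}$. By Lemma 1, the $p_i$ are distributed as normalized exponential variables, independently of the atoms. Rosenthal's inequality gives, for deterministic $F$,
$$\int F\,d(\hat\mu-\mu_{t_{k+1}})\prec m^{-1/2}\|F\|_{L^2}+m^{-1}\|F\|_\infty.$$
Put $\hat f=\eta_{M\sigma}*\hat\mu$, and let $J$ be the gradient field with $\operatorname{div}J=f-\hat f$. Apply the bound, on a fine grid of centres, to the mollifier and to the mollified gradient of the Green function. It shows that $\hat f\ge c$ w.o.p. and that $\|J\|_\infty\prec M\sigma$. The flow of $J/\{(1-s)f+s\hat f\}$, $0\le s\le1$, carries $f$ to $\hat f$. So there is a coupling $\Gamma$ of $\nu$ and $\hat\mu$ that moves no point by more than some $\delta\prec\sigma$. As $T$ is optimal, $\|\nabla u\|_{L^2}\le C\delta$.

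The rest of the argument is deterministic. It is a version of the harmonic approximation of Goldman, Huesmann and Otto (2021). Take any point as the origin, and let $b_r$ and $e_r$ be the mean and standard deviation of $\nabla u$ over $B_r$. We claim that there are constants $\theta\in(0,1/4)$, $r_0$ and $C_0$ such that
$$r\le r_0,\quad e_r\le r_0r\qquad\Longrightarrow\qquad e_{\theta r}\le e_r/2+C_0(\delta+r|b_r|).\tag{A.11}$$
Fix a small $\theta$ and suppose that this fails. Since $e_{\theta r}\le\theta^{-d/2}e_r$, there is then a sequence of examples in which $r$, $e_r/r$ and $(\delta+r|b_r|)/e_r$ tend to zero. Define
$$\hat w(z)=\{u(rz)-rb_r\cdot z-\mathrm{const}\}/(re_r),$$
normalized to have mean zero on $B_1$. Along a subsequence, $f(0)\to f_*>0$, and $\hat w\to w$ strongly in $L^2(B_1)$ and weakly in $H^1(B_1)$.

Fix $a\in\mathbb R^d$ and $0\le\chi\in C_c^\infty(B_1)$, and put $b=b_r+e_ra$. The maps $\tau(z)=z+(e_r/r)(\nabla\hat w-a)$ are monotone and tend to the identity in $L^2(B_1)$. They therefore converge locally uniformly, and $\chi\circ\tau$ is eventually supported in a fixed compact subset of $B_1$.

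Compare the coupling $(y,T(y))$ with the coupling in which $(y+b,x)\sim\Gamma$. Both have second marginal $\hat\mu$. Weight both by $\chi((x-b)/r)$, and let $\Theta(z)$ be $r/e_r$ times the difference of their first marginal densities at $rz$, the second minus the first. Then $\int\Theta=0$ and
$$\Theta=(r/e_r)f_*(\chi-\chi\circ\tau)+o(1)\rightharpoonup-f_*\nabla\chi\cdot(\nabla w-a)\quad\text{in }L^2(B_1).$$
Thus $w$ is harmonic.

The slack is the sum of $|x-y-b|^2/2$, $u(y)-b\cdot y$ and a function of $x$. It vanishes under the first coupling and is nonnegative under the second. Subtracting the two weighted integrals gives
$$\tfrac12\int\chi(\tau)|\nabla\hat w-a|^2f(rz)\,dz\le C\delta^2/e_r^2+\int(\hat w-a\cdot z)\,\Theta\,dz\ \longrightarrow\ f_*\int\chi|\nabla w-a|^2.$$
Choose $a=\nabla w(0)$, and choose $\chi\le1$ equal to one on $B_{2\theta}$ and supported in $B_{3\theta}$. Interior estimates for $w$ yield $\limsup e_{\theta r}/e_r\le C_d\theta$. This is a contradiction if $C_d\theta<1/2$, and (A.11) follows.

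Now let $r_j=\theta^jr_0$. We have $e_{r_0}+|b_{r_0}|\le C_1\delta$. As long as $e_{r_i}\le C_1\delta$ for $i\le j$, we also have $|b_{r_j}|\le C_1\delta(1+Cj)$. If $r_0$ is chosen small and then $C_1$ large, (A.11) propagates the bound $e_{r_j}\le C_1\delta$ down to a scale $r_j\asymp\delta$. At that scale we use the fact that any subgradient of a convex function at the centre of a ball is bounded by a constant times the mean modulus of its gradient on the ball. This gives $|\nabla u(0)-b_{r_j}|\le C\delta$. Hence $\|\nabla u\|_\infty\le C\delta\log(1/\delta)$. ∎

The next lemma is where $d\ge2$ first matters. Its proof uses an improved Poincaré inequality in the spirit of Boas and Straube (1988).

**Lemma 2.** *Consider $N$ hyperplanes whose pairwise angles have sine at least $\alpha$, divided into two families. Let $G_1$ and $G_2$ be functions on a ball $B$ that are locally constant off the first and the second family, respectively. Then*
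$$\min_c\int_B|G_1-c|^2\le CN^4\alpha^{-1}\int_B|G_1-G_2|^2.$$

*Proof.* Let $B$ be the unit ball. Let $\vartheta(z)$ be the distance from $z$ to the union of $\partial B$ and all pairwise intersections of the hyperplanes. For $z\in B$ on a hyperplane $H$ of the first family, the normal segment of half-length $\alpha\vartheta(z)$ meets no other hyperplane. On this segment $G_1-G_2$ has the same jump $[G_1]$ as $G_1$. Therefore
$$\int_{H\cap B}\vartheta\,[G_1]^2\le2\alpha^{-1}\int_B|G_1-G_2|^2.$$

Fix $a\in B$. Call $b\in B$ good if it is at distance at least $\varepsilon$ from $\partial B$ and from each hyperplane spanned by $a$ and a pairwise intersection. If $\varepsilon$ is a small multiple of $N^{-2}$, the good points fill three quarters of $B$. Every point $z$ on the segment from $a$ to a good point satisfies $|z-a|\le2\vartheta(z)/\varepsilon$.

Let $c$ be a median of $G_1$. A quarter of $B$ consists of good points $b$ with $|G_1(a)-c|\le|G_1(a)-G_1(b)|$. The square of the right side is at most $N$ times the sum of the squared jumps along the segment. The points $b$ whose segment crosses a surface element $dz$ have volume at most $C|z-a|^{1-d}dz$. Integrating over $b$ and then over $a$ gives
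$$\int_B|G_1-c|^2\le CN\varepsilon^{-1}\sum_H\int_{H\cap B}\vartheta\,[G_1]^2,$$
and the lemma follows. ∎

*Proof of (A.2).* Write $g=G(Y_m)$, where the function $G$ depends on $\mathbf Y^-$. Write $\mathbb E[g\mid\mathsf S_{k+1}]=G_1(Y_m)$, where the value of $G_1$ on $L_i$ depends only on $i$ and the atoms. Then $\mathbb E\int|G-G_1|^2\le CD(g)^2$. Fix a ball $B$ of radius $2M\sigma$, and let $G_B$ be the mean of $G$ on $B$.

First keep $\mathbf Y^-$ and draw a second, independent set of atoms, which defines $G_2$. W.o.p., every cell lies within $M\sigma$ of its atom, and the doubled ball $2B$ contains at most $CM^d$ atoms. The interfaces in $B$ are normal to differences of these atoms. The expected number of pairs of such differences whose angle has sine less than $\alpha$ is at most $C\alpha M^{4d}$. So, for all $\mathbf Y^-$ outside a negligible set, Lemma 2 applies with conditional probability at least $1/2$, with $N$ and $1/\alpha$ at most $M^C$. Since $G$ does not depend on the atoms, we obtain
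$$\mathbb E\int_B|G-G_B|^2\prec\mathbb E\int_B|G-G_1|^2.$$

Next keep the atoms and draw an independent copy of $\mathbf Y^-$. By Lemma 1(b), w.o.p. some atom in $\frac12B$ has cells of mass at least $1/m$ for both copies. Both cells lie in $B$, and the two versions of $G_1$ take the same value on them. Comparing both versions of $G_B$ with this value gives $|B|\operatorname{Var}(G_B)\prec\mathbb E\int_B|G-G_1|^2$.

The last display therefore remains true with $G_B$ replaced by $\mathbb EG_B$. By Jensen's and Young's inequalities, the same bound holds for the integral of $|\bar g-\mathbb EG_B|^2+\sigma^2|\nabla\bar g|^2$ over $\frac12B$. Summing over a cover with bounded overlap proves (A.2). ∎

### A.5 The Tree for Uniform Samples

In this section both samples are uniform, and the torus is rescaled to have volume $m$. We use four standard facts about the random spanning tree of a finite network (Lyons and Peres, 2016, Chapters 4 and 10).

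- **(T1)** If an increasing event depends only on the edges of a connected subgraph, its probability is at most its probability for the random spanning tree of that subgraph.
- **(T2)** In a plane network, the duals of the absent edges form the random spanning tree of the dual network, with reciprocal conductances.
- **(T3)** Given the branch from one vertex to a fixed root, the branch from a second vertex joins it where a random walk from that vertex first hits it (Wilson's algorithm).
- **(T4)** For a stationary continuous-time random walk on the network, started in the infinite past, the last-exit edges at any time form the random spanning tree. It is rooted at the current position, which is independent of the unrooted tree.

The *height* of an atom is the number of generations of its descendants in the rooted tree of Lemma 1.

**Lemma 3.** *There is $c_0>0$ such that the following hold for $0<\tau\le1$ and $1\le j\le m^{1/2}$.*

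*(a) The expected fraction of points of $\mathbf Y^-$ that have slack at most $\tau$ with an atom other than the endpoints of their edge is $\prec\tau$.*

*(b) The expected fraction of atoms of height at least $j$ is $\prec j^{-c_0}$.*

*Proof.* By the proof of (A.1), we may assume that every cell lies within $M$ of its atom and that every ball of radius $M$ contains at most $CM^d$ atoms.

(a) Let $y=Y_{m-1}$, and let $v_{ab}$ be the minimal cost of matching $Y_1,\dots,Y_{m-2}$ to the atoms other than $x_a$ and $x_b$. Let $\{a,b\}$ be the edge of $y$, and let $x_i$ be a third atom, lying on the side of $a$ in the tree. Lemma 1(a) gives $v_i=v_{ib}+c_b(y)$ and $v_a=v_{ab}+c_b(y)$. Hence
$$\operatorname{sl}(x_i,y)=c_i(y)-c_a(y)+v_{ib}-v_{ab}.$$
If this is at most one, all three atoms are within $CM$ of $y$. For a fixed triple, the right side is an affine function of $y$ with slope $|x_i-x_a|$, and its coefficients are independent of $y$. The nearby $y$ at which it lies in $[0,\tau]$ have volume at most $CM^{d-1}\tau/|x_i-x_a|$. As $d\ge2$, the expected sum over nearby triples is $\prec m\tau$, which proves (a).

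(b) We may assume that $j$ exceeds a large power of $M$.

*The case $d=2$.* The reduction to a dual walk follows Benjamini et al. (2001). For related energy estimates see Gurel-Gurevich, Jerison and Nachmias (2020).

Fix the cells and an atom, taken as the origin, and put $r=j^{1/3}$. The disc $B_{2r}$ contains fewer than $j$ atoms, and it contains the root with probability $\prec r^2/m$. Outside that event, height at least $j$ forces a tree path through our atom that joins two cells meeting $\partial B_r$. This is an increasing event. By (T1), we may replace the network by the adjacency graph of the partition of $B_r$ into cells. The dual graph consists of the interfaces in $B_r$, with $\partial B_r$ contracted to a single vertex.

The path separates the two ends of one of the at most $M^C$ interfaces of our cell. By (T2) and (T3), it suffices to bound, on $B_M$, the probability $\omega$ that the dual walk reaches $\partial B_r$ before a given dual path $P$ from $B_M$ to $\partial B_r$. The function $\omega$ vanishes on $P$ and is harmonic elsewhere. Let $\Omega(s)=\max_{B_s}\omega$, and let $\mathcal E(s)$ be the Dirichlet energy of $\omega$ in $B_s$.

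An interface $e$ of length $\ell_e\le2M$, between atoms at distance $\ell_e^*\le2M$, has dual conductance $\ell^*_e/\ell_e$. For $s\ge CM$, the divergence theorem gives
$$\sum_{e\subset B_s}\ell_e\ell_e^*\le(\operatorname{div}T)(B_s)\le Cs^2.\tag{A.12}$$
Testing harmonicity against $\chi^2\omega$, where $\chi$ is a cutoff with Lipschitz constant $1/s$, thus yields $\mathcal E(s)\le C\Omega(3s)^2$.

For $2s\le t\le\Lambda s$, the interfaces that separate the atoms in $B_t$ from the others contain a circuit around $B_s$. This circuit meets $P$. By the maximum principle, $\Omega(s)$ is at most the sum of the absolute increments of $\omega$ over these interfaces. A given $e$ occurs for a set of $t$ of length at most $\ell_e^*$. Integrating against $dt/t$, and using Cauchy–Schwarz and (A.12), we find
$$\Omega(s)\log(\Lambda/2)\le C\{\mathcal E(2\Lambda s)\log\Lambda\}^{1/2}\le C(\log\Lambda)^{1/2}\,\Omega(6\Lambda s).$$
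For a large fixed $\Lambda$, this gives $\Omega(s)\le\Omega(6\Lambda s)/2$ whenever $CM\le s\le r/(7\Lambda)$. Hence $\Omega(M)\le C(M/r)^c$, as required.

*The case $d\ge3$.* We adapt an argument of Hutchcroft (2018). Let the walk jump from $a$ to $b$ at rate $\gamma_{ab}/|L_a|$, so that its stationary law is $p$.

Let $\omega$ be constant on cells, with energy $\mathcal E=\sum_{\{a,b\}}\gamma_{ab}(\omega_a-\omega_b)^2$. An interface has area at most $2M\gamma_{ab}$, and a segment in a ball of radius $M$ crosses at most $M^C$ interfaces. Averaging over segments shows that $\tilde\omega=\eta_1*\omega$ satisfies $\|\omega-\tilde\omega\|_{L^2}^2+\|\nabla\tilde\omega\|_{L^2}^2\prec\mathcal E$. Suppose that $\omega$ vanishes on a set of volume $v\ge1$, and let $\bar\omega$ be its mean. The Sobolev inequality $\|\tilde\omega-\bar\omega\|_{L^{2d/(d-2)}}\le C\|\nabla\tilde\omega\|_{L^2}$ then gives $v\bar\omega^2\prec v^{2/d}\mathcal E$, and consequently
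$$\|\omega\|_{L^2}^2\prec(m^{2/d}+mv^{2/d-1})\,\mathcal E\le2mv^{-1/3}\mathcal E.$$

By Lemma 1(b), any $j$ given cells have total volume at most $\varepsilon j$ with probability at most $(e\varepsilon)^j$. There are at most $m(CM^d)^j$ self-avoiding paths of $j$ steps, each step of length at most $2M$. So w.o.p. the cells along every such path have volume at least $jM^{-C}$. The walk killed on such a path therefore has principal eigenvalue at least $j^{1/3}/(mM^C)$.

Apply (T4) at the times $0$ and $t=mj^{-1/6}$. The expected number of atoms visited in between is at most $1+(t/m)\sum_{a,b}\gamma_{ab}$. This has expectation $\prec t$, because $\gamma_{ab}\le CM^{d-1}/|x_a-x_b|$.

Suppose that an atom not visited during $[0,t]$ has height at least $j$ at time $t$. Last-visit times increase towards the root, so none of its descendants was visited. Hence, for some atom, the walk avoided the first $j$ steps of its branch in the tree at time $0$. Given that tree and its root $a$, a union bound and the eigenvalue estimate bound the probability of this by
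$$mp_a^{-1/2}\exp(-j^{1/6}M^{-C}).$$
The average over $a\sim p$ is negligible. The expected fraction is thus $\prec j^{-1/6}$. ∎

### A.6 Locality and the Proofs of (A.4) and (A.5)

Again take $k=0$. Fix a centre $z$ and use the coordinates $(x-z)/\sigma_z$. In these coordinates, the samples $\mathcal X_0,\dots,\mathcal X_l$ and their frozen versions have intensities $1+O(\sigma|x|+l\Delta)$. A *reference sample* consists of $m'$ uniform points on the torus of volume $m'$, and its quantities carry a prime. Put
$$R=m^{1/(100d^2)},\qquad\rho=R^{1/2},$$
and assume $l\le\rho$. Let $Q$ be the cube of side $R^3$ centred at the origin.

*Step 1: The smoothed displacement is additive in the two samples.* Consider one matching, in the notation of Section A.4, and let $\varrho$ be the intensity of the $Y_j$. Let the vector-valued function $H_y$ solve
$$\operatorname{div}(\varrho\nabla H_y)=\nabla\eta_\rho(\cdot-y),\qquad\int H_y\,\varrho=0,$$
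componentwise. The standard Green function estimates for smooth coefficients give
$$|D_x^jH_y(x)|\le C(\rho+|x-y|)^{1-d-j}\quad(j\le2),\qquad|\nabla_yH_y(x)|\le C(\rho+|x-y|)^{-d}.\tag{A.13}$$
With $\beta_y(\mathcal X)=\sum_{x\in\mathcal X}H_y(x)$, we claim that
$$\mathbb E\left|\eta_\rho*\nabla u(y)-\beta_y(\{x_i\})+\beta_y(\{Y_j\})\right|\prec1/\rho.\tag{A.14}$$

A Taylor expansion and the bound $\|\nabla u\|_\infty\prec1$ show that $m\sum_ip_iH_y(x_i)=\int(H_y\circ T)\varrho$ differs from $\eta_\rho*\nabla u(y)$ by a term $\prec1/\rho$. Now condition on the atoms, let $H$ be a component of $H_y$, and put
$$a=H-\frac1m\sum_iH(x_i),\qquad U_1=m\sum_ip_ia(x_i),\qquad U_2=\sum_{j<m}H(Y_j).$$
The atom $T(Y_m)$ is uniform given both unordered samples. Hence $\mathbb E[a(TY_m)\sum_{j\le m}H(Y_j)]=0$, which means that
$$\mathbb E[U_1U_2]=-m\,\mathbb E[a(TY_m)H(Y_m)].$$
Moreover, $\mathbb EU_1^2\le m\,\mathbb Ea(TY_m)^2$ by Lemma 1(b), and $\mathbb EU_2^2\le m\,\mathbb EH(Y_m)^2$. Adding these and averaging over the atoms gives
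$$\mathbb E(U_1+U_2)^2\le m\,\mathbb E\{H(TY_m)-H(Y_m)\}^2\prec\rho^{-d}.$$
The remaining term $H(Y_m)$ is negligible, and (A.14) follows.

*Step 2: Coupling the samples.* Independently for each $j\le l$, we couple $\mathcal X_j$, a frozen sample $\mathcal X_j^\circ$, a reference sample $\mathcal X_j'$ and a vector $b_j\prec1$. Except with probability $1/R$, the sets $\mathcal X_j$, $\mathcal X_j^\circ$ and $\mathcal X_j'+b_j$ will coincide in $B_{6R}$. After translation, the $j$th reference matching has the potential
$$\tilde u(y)=u'(y-b_j)+y\cdot(b_{j+1}-b_j),$$
with unchanged slacks. We will arrange that, for the potential $u$ of the $j$th actual or frozen matching,
$$\mathbb E|\eta_\rho*\nabla(u-\tilde u)(y)|\prec\rho^{-1/2},\qquad|y|\le6R.\tag{A.15}$$

Couple each sample with a Poisson process of the same intensity by taking initial segments of one i.i.d. sequence. The surplus points meet $Q$ with probability $O(R^{3d}m^{-1/4})$.

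If $d\ge3$, take $b_j=0$ and couple the three Poisson processes maximally on $Q$. They differ there with probability $O(R^{3d+3}\sigma)$. By (A.13), each term $\beta_y$ has $L^2$ norm $O(\rho^{1-d/2}+\Delta/\sigma)$, so (A.14) implies (A.15).

If $d=2$, the laws of $\mathcal X_j$ and $\mathcal X_j^\circ$ are within $Cm^{1/2}l\Delta\le Clm^{-1/4}$ in total variation. It therefore suffices to treat the frozen sample. Let $\Pi$ and $\Pi'$ be the frozen and reference Poisson processes, and let bars denote their compensated versions. The surplus points change $\beta_y$ by a term $\prec m^{-1/8}$ in $L^2$. Draw $\Pi$ and $\Pi'$ independently outside $Q$, and set
$$b_j=\int_{Q^c}H_0\,d\bar\Pi-\int_{Q^c}H_0'\,d\bar\Pi'.$$
By (A.13) and Bernstein's inequality, $b_j\prec1$. On $Q$, couple $\Pi$ maximally with a Poisson process $\Pi_0$ of unit intensity. Let $\Pi'$ on $Q$ be the image of $\Pi_0$ under $x\mapsto x\ominus b_j$, where $\ominus$ denotes subtraction modulo $Q$. Since $b_j$ is independent of $\Pi_0$, the process $\Pi'$ has the correct law.

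Up to the preceding errors, and an error $O(R^6\sigma)$ from the compensators, $\beta_y'(\mathcal X_j')+b_j-\beta_y(\mathcal X_j^\circ)$ equals
$$\int_{Q^c}(H_y'-H_0')\,d\bar\Pi'-\int_{Q^c}(H_y-H_0)\,d\bar\Pi+\int_Q\{H_y'(x\ominus b_j)-H_y(x)\}\,d\bar\Pi_0.$$
The first two integrals have variance $O(R^{-4})$ by (A.13). For the third, recall that on the unit torus the Green function of $-\operatorname{div}(f\nabla\cdot)$ has $y$-gradient
$$\frac{x-y}{2\pi f(y)|x-y|^2}+O\big(1+\big|\log|x-y|\big|\big).$$
After rescaling, this gives $H_y-H_y'\prec m^{-1/5}$ on $Q$. By (A.13), the translation contributes variance $\prec\rho^{-2}$, and the strip that wraps around $Q$ contributes $\prec R^{-3}$. The whole expression is thus $\prec1/\rho$ in $L^2$. Finally, $\eta_\rho*\nabla u'$ has Lipschitz constant $\prec1/\rho$. So (A.14) again implies (A.15).

*Step 3: Most partners agree.* Work on the event that the two consecutive samples agree with their translated references in $B_{6R}$. For an atom $x$, let $y(x)$ and $\tilde y(x)$ be its actual and reference partners. Let $x(y)$ and $\tilde x(y)$ be the inverse maps.

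The function $w=u-\tilde u$ has Lipschitz constant $\prec1$. After subtracting a constant, (A.15) and the Poincaré inequality for $\eta_\rho*w$ give
$$\mathbb E\int_{B_{6R}}|w|\prec R^d(\rho+R\rho^{-1/2})\le2R^{d+3/4}.$$
Matched pairs have zero slack, so
$$\widetilde{\operatorname{sl}}(x,y(x))+\operatorname{sl}(x,\tilde y(x))=w(\tilde y(x))-w(y(x)).$$
Multiply by a cutoff $\chi(x)$ that equals one on $B_{3R}$, vanishes outside $B_{4R}$ and has Lipschitz constant $1/R$, and sum over the atoms. The right side becomes $\sum_yw(y)\{\chi(\tilde x(y))-\chi(x(y))\}$. Each unit ball contains $\prec1$ sample points, and hence
$$\mathbb E\sum_{x\in B_{3R}}\widetilde{\operatorname{sl}}(x,y(x))\prec R^{d-1/4}.$$

Call $x$ *exceptional* unless $y(x)$ carries an edge of the reference tree with endpoint $x$. Combine the last bound with Lemma 3(a) for $\tau=R^{-1/8}$, using the translation invariance of the reference model. The expected number of exceptional atoms in $B_{3R}$ is then $\prec R^{d-1/8}$.

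Suppose that $y(x)\ne\tilde y(x)$ and that $x$ is not exceptional. By Lemma 1(a), $\tilde x(y(x))$ is a child of $x$ in the reference tree, and its two partners also differ. If $x$ has height less than $J$, iterating this map reaches an exceptional atom within $J$ steps. The map is injective, so each exceptional atom accounts for at most $J$ such atoms. Take $J=\lceil R^{1/16}\rceil$ and apply Lemma 3(b). For some $c_2=c_2(d)\in(0,1/16]$ we obtain the locality estimate
$$\mathbb E\,\#\{x\in B_{2R}:y(x)\ne\tilde y(x)\}\prec JR^{d-1/8}+R^dJ^{-c_0}\prec R^{d-c_2}.\tag{A.16}$$
Failure of the coupling adds only a term $\prec R^{d-1}$. The same estimate holds for the frozen matching.

*Step 4: Coupling the chains.* Choose $c_1$ so that $l^{11}\le R^{c_2}$. W.o.p., chains that start in $B_R$ remain in $B_{2R}$ for $l$ steps. By (A.16), all but an expected number $\prec l^{-10}R^d$ of them are common to the actual, frozen and translated reference models. Decreasing $c_1$ makes this bound smaller by a further power of $m$.

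Return to the original coordinates and put $r=cR\sigma$, with $c$ so small that $r\le R\sigma_z$ for all $z$. Give each common chain the weight
$$m^{-1}\min\{\eta_r(Z_0-z),\ \eta_r(\sigma_zZ_0')\},$$
take expectations, and integrate over $z$. Since $b_0\prec1$, this defines a measure of total mass $1-o(l^{-10})$. Its first two marginals are dominated by the laws of $Z$ and $Z^\circ$. By translation invariance and the identity $m\sigma_z^d=1/f_0(z)$, its marginal in $(z,\sigma_zZ_0',Z_l'-Z_0')$ is dominated by the product of $\mu_0$, $\eta_r$ and the law of $\zeta_{l,m'}$. Complete the measure to a coupling.

The point $z+\sigma_zZ_0'$ is independent of $\zeta=Z_l'-Z_0'$, and its law is within $O(r)$ of $\mu_0$ in total variation. Replace it by a maximally coupled $W\sim\mu_0$. Since $b_0,b_l\prec1$, and $\sigma_W=\sigma_z\{1+O(r)\}$ when the two points agree, this proves (A.4).

For (A.5), insert $1=\iint\eta_r(Z_0^i-z)\,\eta_r(Z_0^{i'}-z')\,dz\,dz'$. The pairs with $|z-z'|<\sigma^{1/2}$ contribute a term $\prec\sigma^{d/2}l^2\sigma^2$, which is negligible. For the other pairs, carry out Step 2 at both centres, with a separate reference model for each. When $d=2$, define the shifts using only the points of $\Pi$ outside both cubes. The omitted cube changes $\beta_y$ by $O(R^3\sigma^{1/2})$ in $L^2$, so (A.15) remains valid. The two reference models are independent, because the cubes are disjoint.

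Condition on all coupled variables with index $j=0$. This does not change the covariances in (A.5). The increment of $h$ along a chain starting near $z$ is approximated by $\sigma_z\nabla h(z)\cdot(Z_l'-Z_0')$, where $Z'$ is the reference chain with the corresponding starting point. We use the value zero if there is no such point. In weighted root mean square, the error is $\prec\sigma$, while the increment itself is $\prec l^{1/2}\sigma$ by (A.7). The approximations at the two centres are conditionally independent. The Cauchy–Schwarz inequality now gives (A.5). ∎
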